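\documentclass[final]{siamltex}
\usepackage{amssymb,amsmath}
\newtheorem{exam}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cO}{\mathcal O}
\newcommand{\cI}{\mathcal I}
\DeclareMathOperator{\sxdeg}{sxdeg}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\ran}{range}

\title{A Tight Square-Root Bound On The Block Size Of SDP Reformulations For Quadratic Fractional Programming Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the problem (P) of minimizing a ratio of two quadratic functions in $n$ variables under a one-sided or two-sided quadratic constraint. Its optimal value is known to be given by a semidefinite program (SDP) with a block of order $n+1$. Without the denominator, blocks of order two suffice. We determine how far the block size can be reduced for (P). A reformulation may use finitely many blocks and depend arbitrarily on the denominator, the constraint and the Hessian of the numerator, while the other coefficients of the numerator enter affinely. We prove that blocks of order $8\sqrt n+1$ always suffice, with no constraint qualification. We also prove that blocks of order $\Omega(\sqrt n)$ can be necessary, even for a ratio of strictly convex quadratics over the unit ball. The worst-case block size is therefore $\Theta(\sqrt n)$. The upper bound does not control the number of blocks, and the lower bound holds however many are used.
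\end{abstract}

\section{Introduction}\label{sec:1}
We consider the quadratic fractional programming problem
\[
{\rm (P)}\qquad \lambda^*=\inf\left\{\frac{f_1(x)}{f_2(x)}:x\in X\right\},\qquad X=\{x\in\R^n:\alpha\le g(x)\le\beta\}.
\]
Here $f_i(x)=x^TA_ix+2b_i^Tx+c_i$, the function $g$ is quadratic with quadratic part $x^TBx$, and the bounds may be infinite. We always assume that $X\ne\emptyset$ and that (P) is {\it well-defined}, meaning $f_2>0$ on $X$.

Write $M(f)$ for the symmetric coefficient matrix, of order $n+1$, of a quadratic function $f$. For a constraint $g\le0$ with a Slater point, Nguyen, Sheu and Xia \cite{NSX} proved that
\begin{equation}\label{sdp}
\lambda^*=\sup\{\lambda: M(f_1)-\lambda M(f_2)+\mu M(g)\succeq0,\ \mu\ge0\},
\end{equation}
extending a result of Beck and Teboulle \cite{BT}. They treated the two-sided problem under a constraint qualification, which the later S-lemmas of \cite{XWS,WX} make unnecessary. See also \cite{YX,KW}. All these formulations of (P) contain a block of order $n+1$.

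When $f_2=1$, (P) is the generalized trust region subproblem, and the large block can be avoided. Ben-Tal and den Hertog \cite{BH} obtained a second-order cone program (SOCP) when $A_1$ and $B$ are simultaneously diagonalizable. Jiang, Li and Wu \cite{JLW} did so without diagonalizability; see also \cite{WK}. An SOCP can be written with blocks of order two. These methods first process the Hessians, and the same can be done for $f_1-\lambda f_2$ at each fixed $\lambda$. The purpose of (\ref{sdp}), however, is to find $\lambda^*$ without iterating over $\lambda$. We ask how large the blocks must be for that purpose.

A single instance has the trivial formulation $\lambda\le\lambda^*$, so some data have to vary. We fix $A_1$, $f_2$ and $X$, and consider the hypograph of the optimal value:
\[
H=\{(b_1,c_1,\lambda):\lambda\le\lambda^*\}=\{(b_1,c_1,\lambda): f_1-\lambda f_2\ge0\text{ on }X\}.
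\]
An {\it SDP reformulation with block size $\kappa\ge1$} is a description
\begin{equation}\label{lift}
H=\{\xi:\ \exists\,\eta\ \text{ such that } M_j(\xi,\eta)\succeq0,\ j=1,\dots,J\},
\end{equation}
where the $M_j$ are affine maps into real symmetric matrices of order at most $\kappa$. The number $J$, the length of $\eta$ and the maps $M_j$ may depend in any way on the fixed data. The least $\kappa$ is Averkov's {\it semidefinite extension degree} $\sxdeg(H)$ \cite{Av}. Our main result is the following.

\begin{theorem}\label{main}
{\rm (a)} Every well-defined (P) satisfies $\sxdeg(H)\le8\sqrt n+1$.

{\rm (b)} For every $n$ there are $A_1,A_2\succ0$ such that, with $f_2(x)=x^TA_2x+1$ and $X=\{x:\alpha\le\|x\|^2\le1\}$ for any $\alpha\le1$,
\[
\sxdeg(H)\ge10^{-4}\sqrt n .
\]
\end{theorem}

Part (b) covers the one-sided, two-sided and equality constrained problems. Its matrices are obtained by a dimension count, and the constants are not optimized. Part (a) bounds only the order of the blocks, so it makes no claim on running time.

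Lower bounds on block size began with Fawzi's proof that the cone of $3\times3$ positive semidefinite matrices has no SOCP description \cite{Fa}. Averkov \cite{Av} and Saunderson \cite{Sa} derived general obstructions from neighborliness, and Scheiderer \cite{Sc} characterized $\sxdeg$ by sums of squares. If $A_1$ also had to enter affinely, Averkov's theorem would force order $n+1$ already for $X=\R^n$. For fixed Hessians we know of no published bound for (P) that is sublinear from above or unbounded from below.

Our idea is to study the positive semidefinite matrices spanned by $A_1,A_2,B$. Small blocks correspond to writing all of them as sums of matrices supported on finitely many small subspaces. The difficulty arises where the smallest eigenvalue of a matrix pencil has high-order contact with other eigenvalues. Degree bounds limit such contact, which gives (a). Two plane curves of degree $\Theta(\sqrt n)$ with contact of order $\Theta(n)$ give (b).

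The paper is organized as follows. Section \ref{sec:2} reduces the question to the Hessians and gives an explicit problem with no SOCP reformulation for each $n\ge3$. Sections \ref{sec:3} and \ref{sec:4} prove (a) and (b), and the last section lists open questions. We use standard facts on semialgebraic sets \cite{BCR} and algebraic curves \cite{Ha}.

\section{Block size and the width of the Hessians}\label{sec:2}

\subsection{Reduction to the Hessians}
The {\it width} of a set $\mathcal S$ of real positive semidefinite matrices is the least $w$ with the following property. There are finitely many subspaces $V_j$ of dimension at most $w$ such that every $A\in\mathcal S$ is a sum of matrices $xx^T$ with $x\in\bigcup_jV_j$. With coordinate subspaces only, this is the factor width of \cite{Bo}.

Recall that a diagonally dominant symmetric matrix with nonnegative diagonal is a nonnegative combination of the matrices $e_ie_i^T$ and $(e_i\pm e_j)(e_i\pm e_j)^T$.

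\begin{lemma}\label{border}
If $\mathcal S$ has width $w$, then the positive semidefinite matrices $\left(\begin{smallmatrix}A&b\\b^T&c\end{smallmatrix}\right)$ with $A\in\mathcal S$ and $c\in\R$ form a set of width at most $w+1$.
\end{lemma}
\begin{proof}
Write $A=WW^T$ with all columns of $W$ in $\bigcup_jV_j$. Then $b=Ws$ for $s=W^+b$, and $\|s\|^2=b^TA^+b\le c$. Hence
\[
\begin{pmatrix}A&b\\b^T&c\end{pmatrix}=\begin{pmatrix}W\\s^T\end{pmatrix}\begin{pmatrix}W\\s^T\end{pmatrix}^T+\begin{pmatrix}0&0\\0&c-\|s\|^2\end{pmatrix},
\]
and the subspaces $V_j\oplus\R$ suffice.
\end{proof}

\begin{theorem}\label{up}
Suppose that, in every linear space of dimension at most three of symmetric matrices of order at most $n$, the positive semidefinite members have width at most $w$. Then $\sxdeg(H)\le w+1$ for every well-defined (P).
\end{theorem}
\begin{proof}
Put $f=f_1-\lambda f_2$. Suppose first that $B\ne0$ and $\inf g<\alpha\le\beta<\sup g$. Then $f\ge0$ on $X$ if and only if
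\[
M(f)+\mu_1M(g-\beta)+\mu_2M(\alpha-g)\succeq0\quad\text{for some }\mu_1,\mu_2\ge0 .
\]
This is the S-lemma of \cite{WX} if $\alpha<\beta$, and \cite[Theorem 3]{XWS} if $\alpha=\beta$.

In all other cases $X=\{h\le0\}$ for one quadratic $h$: either a bound is redundant, or $B=0$ and we take $h=(g-\alpha)(g-\beta)$. If $h$ has a Slater point, the classical S-lemma gives the condition $M(f)+\mu M(h)\succeq0$, $\mu\ge0$. If not, $X$ is an affine subspace, and the condition is $M(f|_X)\succeq0$.

So $H$ is always described by sign conditions and one inequality $M\succeq0$, where $M$ is affine in $(b_1,c_1,\lambda,\mu)$ and its Hessian block stays in a space of dimension at most three. By Lemma \ref{border}, there are fixed matrices $U_j$ with at most $w+1$ columns such that $M\succeq0$ is equivalent to $M=\sum_jU_jZ_jU_j^T$ for some $Z_j\succeq0$.
\end{proof}

For the converse we use the factorization of Gouveia, Parrilo and Thomas \cite{GPT}, with semialgebraic factors as in \cite{Fa2,Sc}.

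\begin{theorem}\label{down}
Let $X=\{x:\alpha\le\|x\|^2\le1\}$ with $\alpha\le1$, let $\kappa=\sxdeg(H)$, and let
\[
\mathcal A=\{A=A_1-\lambda A_2+\mu I:\ \lambda\in\R,\ \mu\ge0,\ A\succeq0\}.
\]
For a dense set of unit vectors $y$, the restrictions of the forms $A\in\mathcal A$ to $y^\perp$ have width at most $\kappa-1$. In particular, $\mathcal A$ has width at most $\kappa$.
\end{theorem}
\begin{proof}
Take a description (\ref{lift}). Restrict $(\xi,\eta)$ to the affine hull of the feasible set, and compress each block to its range at a relative interior point. The system is then strictly feasible. For a unit vector $x$, the value $f_1(x)-\lambda f_2(x)$ is an affine function of $\xi$ that is nonnegative on $H$. By SDP duality there are $P_j(x)\succeq0$ such that
\[
f_1(x)-\lambda f_2(x)=\sum_{j=0}^JP_j(x)\bullet M_j(\xi,\eta)
\]
for all feasible $(\xi,\eta)$, where $M_0=1$. We choose the $P_j$ semialgebraic in $x$. Let $r_l(x)$ run through the columns of all their square roots. On a dense open set of unit vectors $y$, each $r_l$ is $C^1$ near $y$, and is either nonzero at $y$ or zero near $y$. Fix such a $y$ and discard the columns of the second kind.

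Given $A=A_1-\lambda A_2+\mu I\in\mathcal A$, choose $b_1,c_1$ so that
\[
f_1(x)-\lambda f_2(x)=(x-y)^TA(x-y)+\mu(1-\|x\|^2).
\]
Then $(b_1,c_1,\lambda)\in H$. So there are $Q_l\succeq0$ of order at most $\kappa$ with
\[
(x-y)^TA(x-y)=\sum_lr_l(x)^TQ_lr_l(x)
\]
for unit vectors $x$ near $y$. Setting $x=y$ gives $Q_lr_l(y)=0$. Let $D_l$ be the derivative of $r_l$ at $y$, a linear map on $y^\perp$. The second-order terms give $A|_{y^\perp}=\sum_lD_l^TQ_lD_l$. The $l$th term has range in $D_l^T(r_l(y)^\perp)$. This subspace has dimension at most $\kappa-1$ and does not depend on $A$. The last assertion follows from Lemma \ref{border}.
\end{proof}

\subsection{Examples}
In both examples $X$ is the unit ball, so the proof of Theorem \ref{up} involves only the span of $A_1,A_2,I$.

\begin{exam}
If $A_2=0$, then $\sxdeg(H)\le2$.
\end{exam}
The positive semidefinite members of the span form a closed pointed cone of dimension at most two. It has at most two generators and hence width one. This recovers the known SOCP representability of the trust region subproblem.

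\begin{exam}\label{ex3}
Let $n\ge3$, $x^TA_1x=2\sum_{i<n}x_ix_{i+1}$ and $f_2(x)=1+\sum_i ix_i^2$. Then $\sxdeg(H)=3$, so there is no SOCP reformulation.
\end{exam}
A nonzero matrix in the span is irreducible tridiagonal, or diagonal with at most one zero entry. Its corank is thus at most one. If it is positive semidefinite, it is congruent to ${\rm diag}(I_{n-1},*)$, and nearby matrices have a diagonally dominant leading block. Lemma \ref{border} and compactness give width at most two. So $\sxdeg(H)\le3$.

For $\lambda$ near $0$, let $A(\lambda)=A_1-\lambda A_2+\mu(\lambda)I$ be singular and positive semidefinite. Then $\mu(\lambda)>0$, and there is an analytic unit kernel vector $z(\lambda)$. Since $A_1$ and $A_2$ have no common eigenvector, $A'z=-Az'\ne0$. As $n\ge3$, there is a unit vector $y$ with
\[
y^Tz=0,\qquad y^Tz'\ne0,\qquad A'z\notin\R y
\]
at $\lambda=0$. By the implicit function theorem, every nearby $y$ satisfies these conditions at some $\lambda_0$ near $0$. If $\sxdeg(H)\le2$, Theorem \ref{down} gives such a $y$ with $A(\lambda)|_{y^\perp}=\sum_j\gamma_j(\lambda)x_jx_j^T$, for finitely many fixed $x_j$ and $\gamma_j\ge0$. Put $z_0=z(\lambda_0)$ and $\tau=\lambda-\lambda_0$. From $z_0^TA(\lambda)z_0=O(\tau^2)$ we get $\gamma_j=O(\tau^2)$ whenever $x_j^Tz_0\ne0$. So the projection of $A(\lambda)z_0$ onto $y^\perp$ is $O(\tau^2)$. This contradicts $A'z\notin\R y$.

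\section{Blocks of order $8\sqrt n+1$ always suffice}\label{sec:3}
Let $\cO$ be the ring of real convergent power series in $t$, and let $\ord$ denote the order of vanishing at $0$. We read $O(t^\infty)$ as $0$. For $v\in\cO^n$, let $\sigma(v)$ be the least dimension of a fixed subspace containing all values $v(t)$. The function $\sigma$ is subadditive and does not increase under multiplication by a scalar series. A polynomial vector of degree $d$ has $\sigma\le d+1$.

Let $L(t)=L_0+tL_1$ be real symmetric of order $n$. By Rellich's theorem \cite{Ka}, it has eigenvalues $\lambda_j\in\cO$ and orthonormal eigenvectors $u_j\in\cO^n$. Let $\varphi$ be the eigenvalue that is smallest for small $t>0$. Subtracting a multiple of $I$, we assume $\varphi(0)=0$. Put
\[
A(t)=L(t)-\varphi(t)I,\qquad o_j=\ord(\lambda_j-\varphi)\in\{0,1,\dots,\infty\}.
\]
We will repeatedly use that
\begin{equation}\label{diff}
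q(t,\lambda_j)-q(t,\varphi)=O(t^{o_j})\quad\text{for every }q\in\cO[\delta].
\end{equation}
The aim is to replace each $u_i$ by a vector with small $\sigma$.

\begin{lemma}\label{div}
Let $\Lambda\subset\cO^m$ be an $\cO$-submodule. Suppose that $x\in\Lambda$ is a linear combination, over the fraction field of $\cO$, of polynomial vectors in $\Lambda$ of degree at most $d$. Then $v-x\in t\Lambda$ for some polynomial vector $v$ of degree at most $d$.
\end{lemma}
\begin{proof}
Write $x=\sum_{l=1}^sc_ly_l$ with linearly independent polynomial vectors $y_l\in\Lambda$ of degree at most $d$. Choose them to minimize the least order of an $s\times s$ minor of $(y_1,\dots,y_s)$. Suppose the $c_l$ have a pole, of largest order $k\ge1$. Put $\gamma_l=(t^kc_l)(0)$. Then $\sum\gamma_ly_l\in t\Lambda$, so $y=t^{-1}\sum\gamma_ly_l$ is a polynomial vector in $\Lambda$ of degree at most $d$. Replacing some $y_l$ with $\gamma_l\ne0$ by $y$ keeps the span and lowers the order of the minors, a contradiction. Hence all $c_l\in\cO$, and $v=\sum c_l(0)y_l$ works.
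\end{proof}

\begin{lemma}\label{good}
For each $i$ with $o_i<\infty$ there is $v\in\cO^n$ such that $\sigma(v)\le4\sqrt n$,
\begin{equation}\label{want}
v(0)=u_i(0),\qquad\text{and}\qquad u_j^Tv=O(t^{o_j})\ \text{ whenever }o_j>o_i .
\end{equation}
\end{lemma}
\begin{proof}
Put $o=o_i$, $r=\lceil2\sqrt n\rceil$ and $D=\lfloor\sqrt n\rfloor$. If $o=0$, take $v=A(t)u_i(0)/\lambda_i(0)$, which has $\sigma(v)\le3$. From now on $o\ge1$, so $\lambda_i(0)=0$.

For an index set $T$, the matrix $(u_j(t)^Tu_l(0))_{j,l\in T}$ equals $I+O(t)$. We can therefore {\it correct $v$ on $T$}, by subtracting an $\cO$-combination of the $u_l(0)$, $l\in T$, that makes $u_j^Tv=0$ for all $j\in T$. The correction has order at least $\min_{j\in T}\ord(u_j^Tv)$ and raises $\sigma$ by at most $|T|$.

If fewer than $r$ indices have $o_j>o$, correct $u_i(0)$ on those indices. This gives (\ref{want}) with $\sigma(v)\le r$. Otherwise the $r$th largest of the $o_j$, call it $a$, satisfies $o<a\le\infty$.

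We claim that there is a nonzero $q\in\R[t,\delta]$ with
\begin{equation}\label{q}
\deg q\le D,\qquad q(t,\varphi)=O(t^a).
\end{equation}
Take $r$ indices with $o_j\ge a$. Suppose that one function occurs at least $r/2$ times among their $\lambda_j$. The irreducible factor $q$ of $\det(\delta I-L(t))$ vanishing on it then has multiplicity at least $r/2$. So $\deg q\le2n/r\le\sqrt n$, and (\ref{q}) follows from (\ref{diff}). If no function occurs that often, at least $r^2/2$ ordered pairs give nonzero differences $\lambda_j-\lambda_l=O(t^a)$. The product of all nonzero differences is, up to sign, a coefficient of the characteristic polynomial of $L\otimes I-I\otimes L$. It is thus a polynomial in $t$ of degree at most $n^2$. Therefore $a\le2n^2/r^2\le n/2<\binom{D+2}2$, and $q$ exists by linear algebra.

{\bf Case 1.} $q(t,\lambda_i)\not\equiv0$. Let
\[
\Lambda=\{v\in\cO^n:u_j^Tv=O(t^{\min(a,o_j)})\text{ whenever }o_j>o\}.
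\]
By (\ref{diff}) and (\ref{q}), $\Lambda$ contains the columns of $q(t,L(t))$, which have degree at most $D$. It also contains $u_i=q(t,L)u_i/q(t,\lambda_i)$. Lemma \ref{div} gives a polynomial vector $v$ of degree at most $D$ with $v-u_i\in t\Lambda$. Correct $v$ on $\{j:o_j>a\}$, which has fewer than $r$ elements. The correction is $O(t^a)$, so (\ref{want}) holds, and $\sigma(v)\le D+r\le4\sqrt n$.

{\bf Case 2.} $q(t,\lambda_i)\equiv0$. Let $h$ be an irreducible factor of $q$ vanishing on $\lambda_i$, of degree $k\le D$. It divides $\det(\delta I-L(t))$. We may thus take it monic of degree $k$ in $\delta$, and its roots are among the $\lambda_j$. It belongs to the ideal
\[
\mathcal J=\{s\in\R[t,\delta]:s(t,\varphi)=O(t^o)\}.
\]

We first find $\tilde h\in\mathcal J$ of degree at most $D$ that is coprime to $h$. If $h$ has a root $\lambda_j$ with $o_j>o$, then $\lambda_i-\lambda_j$ divides $\partial_\delta h(t,\lambda_i)$, and $\tilde h=\partial_\delta h$ works. If not, $h(t,L(t))$ has at least $r$ nonzero eigenvalues that are $O(t^o)$. The product of all its nonzero eigenvalues is a polynomial of degree at most $kn$, so $o\le kn/r\le k\sqrt n/2$. The polynomials of degree at most $D$, and of degree less than $k$ in $\delta$, form a space of dimension
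\[
k(D+1)-\tbinom k2\ge k(D+3)/2>o .
\]
A nonzero one lies in $\mathcal J$ and serves as $\tilde h$.

A complete intersection of plane curves of degrees $k$ and $k'$ imposes independent conditions on forms of degree at least $k+k'-2$. So every polynomial is congruent modulo $(h,\tilde h)\subset\mathcal J$ to one of degree at most $2D-2$. It follows that $\mathcal J$ is generated by its elements of degree at most $2D-1$. Indeed, modulo those elements the monomials of degree $2D-1$, and by induction all polynomials, reduce to degree at most $2D-2$.

Map $s\in\mathcal J$ to the pair of coefficients of $t^o$ in $s(t,\varphi)$ and $s(t,\lambda_i)$. This map is onto $\R^2$, as one sees from $s=t^o$ and from $\delta$ minus the Taylor polynomial of $\varphi$ of degree $o$. Multiplying $s$ by a polynomial multiplies the pair by the constant term of that polynomial. Hence there are $q_1,q_2\in\mathcal J$ of degree at most $2D-1$ with images $(0,1)$ and $(1,0)$. Put $\omega=q_1(t,\varphi)/q_2(t,\varphi)\in t\cO$ and
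\[
Q=\begin{pmatrix}q_1(t,L)\\-q_2(t,L)\end{pmatrix},\qquad
\Lambda=\left\{\binom{v_1}{v_2}\in\cO^{2n}:u_j^T(v_1+\omega v_2)=O(t^{o_j})\text{ if }o_j>o\right\}.
\]
Since $q_1-\omega q_2$ vanishes at $\delta=\varphi$, (\ref{diff}) shows that $\Lambda$ contains the columns of $Q$. The vector $x=t^{-o}Qu_i$ lies in $\cO^{2n}$, and its two halves satisfy $x_1+\omega x_2=(1+O(t))u_i$ with a scalar factor. So $x\in\Lambda$. Lemma \ref{div} gives polynomial vectors $v_1,v_2$ of degree at most $2D-1$ such that $v=v_1+\omega v_2$ satisfies (\ref{want}). Finally, $\sigma(v)\le4D$.
\end{proof}

\begin{theorem}\label{net}
In a linear space of dimension at most three of real symmetric $n\times n$ matrices, the positive semidefinite members have width at most $8\sqrt n$.
\end{theorem}
\begin{proof}
We first bound the width of $\{A(t):0\le t<\epsilon\}$ for small $\epsilon$. Let $v_i$ be the vectors of Lemma \ref{good}. For $t>0$, let $U$ and $W$ have the columns $\sqrt{\lambda_i-\varphi}\,u_i$ and $\sqrt{\lambda_i-\varphi}\,v_i$, where $o_i<\infty$. Then $A=UU^T$. Since $u_j^Tv_i=0$ when $o_j=\infty$, we have $W=UG$ with
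\[
G_{ji}=\sqrt{\frac{\lambda_i-\varphi}{\lambda_j-\varphi}}\;u_j^Tv_i .
\]
By (\ref{want}), $G\to I$ as $t\downarrow0$. So $A=W(G^TG)^{-1}W^T$ has a diagonally dominant middle factor for small $t$. It is therefore a sum of matrices $xx^T$, with each $x$ in the span of at most two $v_i(t)$. The single matrix $A(0)$ has width at most one. This gives the bound $8\sqrt n$.

Now consider the cone in the statement. If its dimension is at most two, it is finitely generated and has width at most one. Otherwise, restrict to the range of a relative interior point and apply a congruence, so that the space has a basis $I,S_1,S_2$. Every member of the cone is a nonnegative combination of $I$ and some $L-\lambda_{\min}(L)I$, with $L$ on the boundary of the parallelogram with vertices $\pm S_1,\pm S_2$. By compactness, finitely many segments of the kind just treated cover this boundary.
\end{proof}

Theorems \ref{up} and \ref{net} prove Theorem \ref{main}(a).

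\section{Problems that need blocks of order $\sqrt n$}\label{sec:4}
In this section a {\it pencil} is $L(t)=L_0+tL_1$ with Hermitian coefficients. We return to real matrices at the end. Fix a positive multiple $e$ of $16$, and put
\[
k=e/16,\qquad \nu=e^2+e .
\]

\subsection{A family of pencils}
Call $p\in\R[t,\delta]$ {\it strictly hyperbolic} if it has degree $e$, the coefficient of $\delta^e$ is $1$, and its homogenization $p(s,t,\delta)$ has $e$ distinct real roots $\delta$ for every real $(s,t)\ne0$. This is an open condition. By the Helton--Vinnikov theorem \cite{HV,LPR}, every such $p$ equals $\det(\delta I-L^p(t))$ for a real symmetric pencil $L^p$ of order $e$.

\begin{lemma}\label{curves}
There are coprime strictly hyperbolic $p,\tilde p$ with these properties.

{\rm (i)} The complex projective curve $C=\{p=0\}$ is smooth.

{\rm (ii)} Their smallest roots $\varphi(t)$ and $\psi(t)$ satisfy $\psi-\varphi=\gamma t^N+O(t^{N+1})$, where $\gamma>0$ and $N>2ke$.

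{\rm (iii)} At $k+1$ distinct points $\zeta_j$ of the upper half-plane, $p(\zeta_j,\cdot)=\tilde p(\zeta_j,\cdot)$, and this polynomial has simple roots.
\end{lemma}
\begin{proof}
Let $p$ be a generic small perturbation of $\prod_{j=1}^{e/2}(\delta^2-j^2(1+t^2))$, so that (i) holds, and choose generic $\zeta_j$. By linear algebra there is a nonzero real polynomial $q$ of degree at most $e/2$ with
\[
N:=\ord q(t,\varphi)\ge\tbinom{e/2+2}2-1>e^2/8=2ke .
\]
Since $p$ is irreducible, $N$ is finite. Put
\[
\tilde p=p+\epsilon\,q\prod_{j=1}^{k+1}(t-\zeta_j)(t-\bar\zeta_j).
\]
The added term has degree at most $e$ and no term $\delta^e$. For small real $\epsilon\ne0$, $\tilde p$ is strictly hyperbolic and coprime to $p$, and $\psi(0)=\varphi(0)$. Near $t=0$, $\tilde p(t,\varphi)$ is $\varphi-\psi$ times a nonvanishing function of sign $(-1)^{e-1}$. So one sign of $\epsilon$ gives (ii).
\end{proof}

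Let $\mathcal V$ be the real algebraic set of pencils of order $\nu$ with
\[
\det(\delta I-L(t))=p^e\,\tilde p .
\]
For $L\in\mathcal V$ and small $t>0$, the matrix $L(t)-\varphi(t)I$ is positive semidefinite. It has a kernel of dimension $e$ and one eigenvalue of order $t^N$. Let $\cI\subset\mathcal V$ consist of the pencils satisfying
\begin{equation}\label{glue}
\tilde p(t,L(t))\,w(t)\not\equiv0\quad\text{for every nonzero }w\in\C[t]^\nu\text{ of degree at most }k .
\end{equation}
This says that a linear map depending polynomially on $L$ is injective. Hence $\cI$ is semialgebraic and open in $\mathcal V$.

To construct and deform members of $\cI$ we use the following classical transformation, known as dressing in integrable systems \cite{ZS}.

\begin{lemma}\label{dress}
Let $L$ be a pencil, let $\zeta\in\C\setminus\R$, and let $\Pi$ be the orthogonal projector onto an invariant subspace $W$ of $L(\zeta)$. Put
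\[
L^\sharp=L+(\bar\zeta-\zeta)[\Pi,L_1],\qquad T(t)=(t-\zeta)\Pi+(t-\bar\zeta)(I-\Pi).
\]
Then $L^\sharp$ is a pencil, $L^\sharp T=TL$, and $T(\bar t)^*T(t)=(t-\zeta)(t-\bar\zeta)I$.
\end{lemma}
\begin{proof}
With respect to $W\oplus W^\perp$ we have, for a constant matrix $K$,
\[
L=\begin{pmatrix}L_{11}&(t-\bar\zeta)K^*\\(t-\zeta)K&L_{22}\end{pmatrix},\qquad
L^\sharp=\begin{pmatrix}L_{11}&(t-\zeta)K^*\\(t-\bar\zeta)K&L_{22}\end{pmatrix}.
\]
The assertions follow by multiplication.
\end{proof}

\begin{lemma}\label{nonempty}
The set $\cI$ is not empty.
\end{lemma}
\begin{proof}
For $j=0,\dots,k+1$ we construct a pencil $L$ of order $2e$ and a monic matrix polynomial $Y=(Y_1\ Y_2)$ of degree $j$ such that
\[
LY=Y(L^p\oplus L^{\tilde p}),\qquad Y(\bar t)^*Y(t)=\prod_{l\le j}(t-\zeta_l)(t-\bar\zeta_l)\,I,
\]
and the $2e\times e$ block $Y_2(t)$ is injective for all $t\in\C$. For $j=0$ take $Y=I$.

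For the next step put $\zeta=\zeta_{j+1}$, so that $Y(\zeta)$ is invertible. By Lemma \ref{curves}(iii), there is an invertible $S$ with $L^{\tilde p}(\zeta)S=SL^p(\zeta)$. Then $W=Y(\zeta)\{(x,Sx):x\in\C^e\}$ is invariant under $L(\zeta)$. Replace $(L,Y)$ by $(L^\sharp,TY)$. Only the injectivity of $TY_2$ at $\zeta$ and $\bar\zeta$ needs checking. The kernel of $T(\zeta)$ is $W$, which meets $\ran Y_2(\zeta)$ only in $0$. The kernel of $T(\bar\zeta)$ is $W^\perp$. If $Y_2(\bar\zeta)z\perp W$, then $z^*S=0$, because $Y(\bar\zeta)^*Y(\zeta)$ is a nonzero multiple of $I$. So $z=0$.

Now let $j=k+1$, and suppose that $\tilde p(t,L)w=0$ for a nonzero polynomial vector $w$. Since $p$ and $\tilde p$ are coprime, $w=Y_2z$ with $z$ rational. Since $Y_2$ is injective everywhere, $z$ is polynomial. Since $Y$ is monic, $\deg w\ge k+1$. Finally, add $e-1$ direct summands $L^p$. On these $\tilde p(t,L^p)$ is generically invertible, so the resulting pencil lies in $\cI$.
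\end{proof}

\subsection{Small subspaces that meet the range}
For $L\in\mathcal V$ and an affine point $P=(t,\delta)$ of $C$, put $R(P)=L(t)-\delta I$. Its corank is $e$ at the real points with $\tilde p\ne0$, and hence at all but finitely many points. On a smooth curve, a rational family of subspaces extends uniquely to a subbundle. Let $E$ be the subbundle of the trivial bundle $\C^\nu$ with general fiber $\ran R(P)$. By continuity, $\ran R(P)\subset E(P)$ at every affine point.

The quotient $F=\C^\nu/E$ has rank $e$. We need the bound
\begin{equation}\label{chi}
\chi(F)\le\tfrac32e^2
\end{equation}
on its Euler characteristic. Let $E'$ be the subbundle with general fiber $\ker R(P)$. Since $R(P)^*=R(\bar P)$, we have $E'(P)=E(\bar P)^\perp$. Thus $E'$ is the complex conjugate of the dual bundle $F^\vee$, and $\deg E'=-\deg F$. The homogenization of $R$ induces a generically invertible map $\C^\nu/E'\to E(1)$ between bundles of rank $e^2$. Comparing degrees gives $\deg F\le-\deg F+e^3$. By Riemann--Roch, $\chi(F)=\deg F-e\cdot e(e-3)/2$, which proves (\ref{chi}).

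For a subspace $V\subset\C^\nu$, let $E_V$ be the subbundle with general fiber $V\cap\ran R(P)$. If it has rank one, it defines a map from $C$ to projective space of degree $d=-\deg E_V$. The next lemma is the main step. It follows the pattern of the dimension counts for subbundles of a general vector bundle \cite{La}.

\begin{lemma}\label{generic}
There is $L\in\cI$ such that $-\deg E_V\le8e\dim V$ for every $V$ with $\dim V\le e/8$ and ${\rm rank}\,E_V=1$.
\end{lemma}
\begin{proof}
Suppose that every $L\in\cI$ has a subspace $V$ violating the bound.

\emph{Step 1: a smooth choice of $V$.} For fixed $s=\dim V$ and $d=-\deg E_V$, the violating pairs $(L,V)$ form a semialgebraic set, on which each fiber $E_V(P)$ is a semialgebraic function. Indeed, $E_V(P)$ is the limit of $V\cap\ran R(P')$ as $P'\to P$, and $d$ is the number of points whose fiber lies in a general hyperplane.

Take a nonempty open semialgebraic subset $\mathcal U$ of $\cI$ that is a smooth manifold. There are countably many pairs $(s,d)$, so by Baire's theorem one of them occurs on an open subset. Shrink $\mathcal U$ to that subset and choose $V$ semialgebraically in $L$. Fix distinct points $P_0,\dots,P_{2d}\in C$, and put
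\[
\Phi(L)=(V,E_V(P_0),\dots,E_V(P_{2d})).
\]
The target consists of an $s$-dimensional subspace together with $2d+1$ lines in it. Its real dimension is
\begin{equation}\label{par}
2s(\nu-s)+2(2d+1)(s-1)\le2s(\nu+2d).
\end{equation}
After shrinking $\mathcal U$ again, $\Phi$ is smooth of constant rank.

The bundle $E_V$ is constant along each fiber of $\Phi$. To see this, note that two maps $(v_i)$ and $(v_i')$ of degree $d$ that agree at $2d+1$ points coincide, because each $v_iv_j'-v_jv_i'$ is a section of a line bundle of degree $2d$. We now fix $L\in\mathcal U$.

\emph{Step 2: deformations of $L$.} For real $t$ with $\tilde p(t,\varphi(t))\ne0$, let $\Pi(t)$ be the spectral projector of $L(t)$ for $\varphi(t)$. Choose distinct such numbers $t_1,\dots,t_m$, avoiding the finitely many at which $\dim(V\cap\ker\Pi(t))\ne1$. The number $m$ will be large. Let $\mathcal G$ be the complex space of tuples $\Omega=(\Omega_j)$ with $\Omega_j=\Pi(t_j)\Omega_j\Pi(t_j)$, and put
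\[
Z_\Omega(t)=\sum_{j=1}^m\frac{\Omega_j}{t-t_j}.
\]
Since $\Omega_j$ commutes with $L(t_j)$,
\begin{equation}\label{lax}
[Z_\Omega(t),L(t)]=\sum_j[\Omega_j,L_1].
\end{equation}

If all $\Omega_j$ are skew-Hermitian, then (\ref{lax}) is tangent to $\mathcal U$ at $L$. Indeed, a unit vector $z\in\ran\Pi(t_j)$ continues analytically to an eigenvector $\Pi(t_j+i\tau)z$ of $L(t_j+i\tau)$. Applying Lemma \ref{dress} to its span gives a curve in $\mathcal V$ through $L$, with velocity $[-2izz^*,L_1]$ at $\tau=0$. The curve stays in $\mathcal U$ for small $\tau$, since $\mathcal U$ is open in $\mathcal V$. The matrices $izz^*$ span the skew-Hermitian $\Omega_j$ over $\R$.

Let $\Psi(\Omega)$ be the rational bundle map $E_V\to F$ given by $v\mapsto Z_\Omega v$ modulo $E$. It depends complex linearly on $\Omega$. Suppose that $\Omega$ is skew-Hermitian and that (\ref{lax}) lies in the kernel of the derivative of $\Phi$. It is then tangent to a fiber of $\Phi$. For general real $t$ and fixed $v\in E_V(t,\varphi(t))$, the equation $\Pi(t)v=0$ holds along that fiber. The derivative of $\Pi(t)$ in the direction (\ref{lax}) is $[Z_\Omega(t),\Pi(t)]$. So $\Pi(t)Z_\Omega(t)v=0$. Thus $\Psi(\Omega)$ vanishes on a real arc of $C$, and hence identically. The skew-Hermitian tuples are a real form of $\mathcal G$, so (\ref{par}) gives
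\begin{equation}\label{rk1}
{\rm rank}_\C\Psi\le2s(\nu+2d).
\end{equation}

\emph{Step 3: a lower bound on the same rank.} Let $\Delta$ be the sum of the $m$ points $(t_j,\varphi(t_j))$ of $C$. Let $S(\Omega)$ be the rational map from the trivial bundle $V$ to $F$ induced by $Z_\Omega$. We check that its only poles are simple poles on $\Delta$. It is regular at the points at infinity, where $t$ has poles. At a point $P=(t_j,\delta)$ the function $t-t_j$ has a simple zero. If $\delta\ne\varphi(t_j)$, then $\ran\Omega_j\subset\ran R(P)\subset E(P)$, so there is no pole modulo $E$. Thus $S(\Omega)\in H^0(V^\vee\otimes F(\Delta))$.

The residue at $(t_j,\varphi(t_j))$ is $\Omega_j|_V$. Since $\dim\Pi(t_j)V=s-1$, it ranges over a space of dimension $(s-1)e$. Hence ${\rm rank}\,S\ge m(s-1)e$.

Let $G=V/E_V$, a bundle of rank $s-1$ and degree $d$. We have $\Psi(\Omega)=0$ exactly when $S(\Omega)\in H^0(G^\vee\otimes F(\Delta))$. For large $m$ the group $H^1(G^\vee\otimes F(\Delta))$ vanishes, and Riemann--Roch gives
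\[
\dim H^0(G^\vee\otimes F(\Delta))=m(s-1)e+(s-1)\chi(F)-ed .
\]
With (\ref{chi}), this yields ${\rm rank}_\C\Psi\ge ed-\frac32se^2$. Comparing with (\ref{rk1}),
\[
(e-4s)d\le s\left(\tfrac32e^2+2\nu\right)\le4se^2 .
\]
Since $s\le e/8$, we obtain $d\le8es$, a contradiction.
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{wide}
Let $L$ be as in Lemma \ref{generic}, and regard $A(t)=L(t)-\varphi(t)I$ as a real symmetric operator on $\C^\nu=\R^{2\nu}$. For all small $\epsilon>0$, the set $\{A(t):0<t<\epsilon\}$ has width greater than $e/4096$.
\end{theorem}
\begin{proof}
Suppose not. Let $u(t)$ be an analytic unit eigenvector of $L(t)$ for $\psi(t)$. We can write each $A(t)$ as a sum of a bounded number of real rank-one terms $xx^T$, with $x$ in one of finitely many subspaces of dimension at most $e/4096$. These vectors $x$ are bounded and lie in $\ran A(t)$, and
\[
\sum({\rm Re}\,u^*x)^2=\psi-\varphi=\gamma t^N+O(t^{N+1}).
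\]
Hence the complex span $V$ of one of the subspaces contains, along a sequence $t\downarrow0$, bounded vectors $x_t\in E_V(t,\varphi(t))$ with $|u^*x_t|\ge ct^{N/2}$, where $c>0$.

Choose a basis $x_l$ of the fiber $E_V(0,\varphi(0))$ and a complement $V_0$ of this fiber in $V$. Near $(0,\varphi(0))$, the bundle $E_V$ has an analytic frame $v_l(t)\in x_l+V_0$. The coordinates of $x_t$ in this frame are bounded. So one frame vector $v=v_l$ satisfies
\begin{equation}\label{half}
\ord(u^*v)\le N/2 .
\end{equation}
Replace $V$ by $V_0+\C x_l$. Then $E_V$ has rank one and is locally generated by $v$. By Lemma \ref{generic},
\[
d=-\deg E_V\le\frac{8e^2}{4096}=\frac{k^2}2<\binom{k+2}2 .
\]

We next replace $v$ by a polynomial vector. The inclusion $E_V\subset\C^\nu$ is given by sections $s_1,\dots,s_\nu$ of $E_V^\vee$ with no common zero. Say $s_1\ne0$. Its divisor has degree $d$, so some nonzero form $h$ of degree $k$ vanishes on that divisor. As $k<e$, the form $h$ has exactly $ke$ zeros on $C$, counted with multiplicity. Each $hs_j/s_1$ is a regular section of $\mathcal O_C(k)$, and on a plane curve every such section is the restriction of a form of degree $k$. We obtain a polynomial vector $w(t,\delta)=\sum_i\delta^iw_i(t)$ of degree at most $k$. It lies in $E$ along $C$, and
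\begin{equation}\label{mult}
w(t,\varphi(t))=\theta(t)v(t),\qquad\ord\theta\le ke .
\end{equation}

Put $\hat w(t)=\sum_iL(t)^iw_i(t)$. It has degree at most $k$, and
\[
w-\hat w=(\delta I-L(t))\,y(t,\delta)
\]
for a polynomial vector $y$. So $\hat w(t)\in\ran R(P)$ for general $P=(t,\delta)\in C$. For general real $t$, it follows that $\hat w(t)$ is orthogonal to the eigenspaces of $L(t)$ for all roots of $p(t,\cdot)$. Hence $\tilde p(t,L(t))\hat w(t)\equiv0$, and (\ref{glue}) gives $\hat w=0$. Consequently
\[
u^*w(t,\varphi)=(\varphi-\psi)\,u^*y(t,\varphi)=O(t^N).
\]
By (\ref{mult}), $\ord(u^*v)\ge N-ke>N/2$. This contradicts (\ref{half}).
\end{proof}

{\it Proof of Theorem \ref{main}(b).} The bound is trivial for $n\le10^8$. For larger $n$, let $e$ be the largest multiple of $16$ with $2\nu\le n$. Then $e\ge\sqrt{n/2}-17\ge0.7\sqrt n$. Take the real pencil of Theorem \ref{wide} and extend it to order $n$ by a direct summand $(\varphi(0)+1)I$. Projection onto the first summand shows that the width of $\{A(t):0<t<\epsilon\}$ does not decrease.

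Call the extended pencil $L_0+tL_1$. For a large constant $\rho$ put
\[
A_2=\rho I-L_1\succ0,\qquad A_1=L_0-\rho I .
\]
For small $t>0$ we then have $A(t)=A_1-tA_2+\mu I$ with $\mu=\rho+\rho t-\varphi(t)>0$. So $A(t)$ belongs to the set $\mathcal A$ of Theorem \ref{down}. Adding a large multiple of $A_2$ to $A_1$ makes $A_1\succ0$ and leaves $\mathcal A$ unchanged. Theorems \ref{down} and \ref{wide} give $\sxdeg(H)>e/4096\ge10^{-4}\sqrt n$.\endproof

\begin{rem}
These problems have a compact feasible set and a positive definite constraint matrix, and for $\alpha<1$ they have a Slater point. For each fixed $\lambda$ the Hessians span a space of dimension at most two, so the corresponding slice of $H$ has an SOCP description. The large blocks are needed only because $\lambda$ is a variable.
\end{rem}

\section{Conclusion and Further Research}\label{sec:5}
For reformulations of the form (\ref{lift}), the block of order $n+1$ in the SDP approach to (P) can always be replaced by blocks of order $O(\sqrt n)$, and this order is best possible in the worst case. For the generalized trust region subproblem, order two is enough.

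Our proof of the upper bound uses compactness and gives no estimate for the number of blocks. It remains open whether a number polynomial in $n$ suffices. It would also be useful to have explicit matrices attaining the order $\sqrt n$, and to narrow the gap between the two constants in Theorem \ref{main}.

\end{document}
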